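\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\title{Existence of Optimal Equity Allocations and Portfolios in Insurance: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Taflin's model of equity allocation and portfolio selection is a non-convex stochastic optimization problem in discrete time. We show that his existence theorem is false as printed, and give a short proof of a corrected version. This version holds for every filtration and retains all eight constraints of the model, with a change in the treatment of an exactly zero surplus. Convergence in distribution is replaced by pathwise convergence along a random subsequence, chosen one period at a time. Apart from elementary facts, the proof uses only Lyapunov's convexity theorem.\\

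\noindent{\bf Classifications JEL:} C6, G11, G22, G32
\end{abstract}

\section{Introduction}
A reinsurance holding has to divide its equity between its subsidiaries, and to decide in each period how much business they write and which dividends they pay. Taflin \cite{T1} gave this task the following form: \emph{maximize the expected final result over adapted strategies, subject to bounds on the return on equity, on the means and variances of the equities and on market shares, a subsidiary being closed once it is insolvent.} The closing rule makes the problem non-convex. The main result of \cite{T1}, Theorem 2.5, asserts that an optimal strategy exists.\footnote{All references are to the arXiv version. We have not examined the journal text.}

We have three aims. The first is to show that \emph{this theorem is false as printed, so that it cannot be proved at full strength}. Its proof rests on the claim, made at the start of \S3 of \cite{T1}, that an $L^2$-bounded sequence which converges in distribution converges in $L^q$ for $q<2$. Independent random signs refute that claim, and Theorem \ref{ThNo} gives counterexamples to the theorem itself.

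The second aim is a correct statement, Theorem \ref{ThMain}. It differs from the printed one in three respects. Continuity of the data refers to another mode of convergence. A subsidiary which has stopped at a surplus of exactly zero is not required to be active later. The independence hypotheses are understood jointly. The counterexamples show that none of these changes can be dropped. The new continuity hypothesis follows from the printed one whenever the above convergence claim is valid, and it also admits the practical dividend and market rules mentioned in \cite{T1}.

The third aim is a short proof. A maximizing sequence is bounded in $L^2$. We extract from it a random subsequence which converges pathwise to an adapted limit, with the same limiting means and no larger variances. All the constraints then pass to the limit at once. This replaces the appeals in \cite{T1} to Skorohod's theorem, to tightness and to the norm equivalence of \cite{T2}, as well as the separate closure arguments for the individual constraints.

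The outline of the a priori bound, Lemma \ref{LemBound}, is Taflin's, and the variance inequality in it is Theorem 2.3 of \cite{T2}; we reprove it by conditioning. Lemma \ref{LemFatou} is the known Fatou lemma in several dimensions, due to Schmeidler \cite{S}, Hildenbrand and Mertens \cite{HM}, Artstein \cite{A} and Balder \cite{B}; see also Theorem 1 of \cite{BES}. We include a proof along the classical lines of truncation, convexity and reduction of dimension. Measurable random subsequences are used as in Kabanov and Stricker \cite{KS}. The step we add is the iteration along the filtration, Lemma \ref{LemAdapt}. The closest existence results known to us are those of Feinberg and Piunovskiy \cite{FP} for non-atomic Markov decision processes with finitely many constraints. The oscillation behind our first counterexample is familiar; R\'asonyi \cite[\S5]{R} used it to show that the laws of attainable portfolio values need not form a closed set. We know of no earlier correction of the theorem.

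The model and the results are in \S\ref{SecModel}, the proofs in \S\ref{SecProofs}.

\section{The model and main results}\label{SecModel}
\subsection{The quadratic model}
Let $(\Omega,\F,P)$ carry a filtration $(\F_t)_{t\ge0}$ with $\F_0$ trivial. There are $\aleph$ subsidiaries, and subsidiary $j$ offers $N^{(j)}$ types of contracts. Contracts are written up to time $\bar T$ and last at most $T$ periods. The accumulated result at time $t$ of the unit contracts written at time $k\ge0$ is an $\F_t$-measurable vector $u^{(j)}(k,t)\in\R^{N^{(j)}}$, with moments of all orders. It vanishes for $t\le k$ and equals the final result $u^{(j)\infty}(k)$ for $t\ge k+T$. As in \cite{T1}, equities and margins are constant from time $\bar T+T$ on, and the last closing decision is taken at $M=\bar T+T+1$. Processes are therefore indexed by $0\le t\le M$ and frozen afterwards.

The underwriting level $\eta^{(j)}(t)$ is a vector or the absorbing state $\tau_f$ of a closed subsidiary. We encode it by the indicator $\lambda^{(j)}(t)$ of $\tau_f$ and by a vector $y^{(j)}(t)$, equal to $\eta^{(j)}(t)$ if the subsidiary is active. A \emph{strategy} $x=(\eta,\vec K(0),\vec D)$ consists of initial equities $K^{(j)}(0)\in\R$ and of adapted square integrable processes $y^{(j)},\lambda^{(j)},D^{(j)}$ such that
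\begin{itemize}
\item $v$) $\lambda^{(j)}$ is non-decreasing with values in $\{0,1\}$; $y^{(j)}(t)=0$ if $\lambda^{(j)}(t)=1$ or $t>\bar T$; and the dividend $D^{(j)}(t)$ vanishes for $t=0$ and $t=M$.
\end{itemize}
Thus $x$ is a finite dimensional random vector, and \emph{bounded} will mean bounded in $L^2$. We write $x(t)$ for its time $t$ coordinates, counting $\vec K(0)$ in $x(0)$. The results, equities and surpluses are
\begin{align}
U^{(j)}(t)&=U^{(j)}_{\rm run}(t)+\sum_{0\le k\le t}y^{(j)}(k)\cdot u^{(j)}(k,t),\label{EqU}\\
K^{(j)}(t)&=K^{(j)}(0)+U^{(j)}(t)-\sum_{1\le k\le t}D^{(j)}(k),\label{EqK}\\
W^{(j)}(t)&=K^{(j)}(t)-m^{(j)}(t,\eta).\label{EqW}
\end{align}
Here $U^{(j)}_{\rm run}$ is the fixed result of the run-off, an adapted square integrable process starting at $0$. We put $U=\sum_jU^{(j)}$, $K=\sum_jK^{(j)}$ and $U(\infty)=U(\bar T+T)$.

The data are the total equity $K(0)\ge0$, the dividend $D(t,\eta)$ of the holding, the solvency margins $m^{(j)}(t,\eta)$, the market bounds $\underline c^{(j)}_i(t,\eta)\in[0,\infty[$ and $\overline c^{(j)}_i(t,\eta)\in[0,\infty]$, and real functions $F_\alpha(t,x)$, $\alpha\in I$. For each $\eta$, the processes $D,m^{(j)},\underline c^{(j)}_i,\overline c^{(j)}_i$ are adapted, and the first three are square integrable. With $V$ denoting variance, the constraints are, for all $t$, $j$, $i$ and $\alpha$:
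\begin{itemize}
\item $c_1$) $\sum_jK^{(j)}(0)=K(0)$
\item $c_2$) $\sum_jD^{(j)}(t)=D(t,\eta)$
\item $c_3$) $E(U(t+1)-U(t))\ge c(t)EK(t)$
\item $c_4'$) $V(K(t))\le\epsilon'(t)(\delta(t)K(0))^2$ and $EK(t)\ge\delta(t)K(0)$
\item $c_5$) $F_\alpha(t,x)\le C_\alpha(t)$
\item $c_6$) $\underline c^{(j)}_i(t,\eta)\le y^{(j)}_i(t)\le\overline c^{(j)}_i(t,\eta)$ where $\lambda^{(j)}(t)=0$, for $t\le\bar T$
\item $c_7'$) $V(W^{(j)}(t))\le\epsilon'^{(j)}(t)(\delta^{(j)}(t)K(0))^2$ and $EW^{(j)}(t)\ge\delta^{(j)}(t)K(0)$
\item $c_8$) if $t_f$ is the first time at which $W^{(j)}<0$ and $t\ge1$, then $\lambda^{(j)}(t)=1$ when $t>t_f$, and $\lambda^{(j)}(t)=0$ when $t\le t_f$ and $W^{(j)}(t-1)>0$.
\end{itemize}
The numbers $c(t),\epsilon'(t),\epsilon'^{(j)}(t)\ge0$, $\delta(t),\delta^{(j)}(t)>0$ and $C_\alpha(t)$ are given. The problem is to maximize
\[
J(x)=EU(\infty)
\]
over the set $\mathcal C_{c'}$ of strategies which satisfy these constraints.

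The hypotheses on the unit contracts are:
\begin{itemize}
\item $h_1$) $u^{(j)\infty}(k)$ is independent of $\F_k$, and $E(|u^{(j)}(k,t)|^2\,|\,\F_k)\in L^\infty$
\item $h_2$) the covariance matrix of $u^{(j)\infty}(k)$ is positive definite
\item $h_3$) final results of contracts written at different times are independent
\item $h_4$) final results of different subsidiaries are independent.
\end{itemize}
We impose them for $k\ge0$.\footnote{In \cite{T1}, ($h_2$) is printed for all $k\in\mathbb Z$. This is evidently a slip, since contracts written at $k\le-T$ have result zero, and no model would satisfy it. Hypothesis ($H_2$) of the same paper has $k\ge0$.} Unless the contrary is said, independence is meant \emph{jointly}: for each $k$, the vectors $u^{(1)\infty}(k),\dots,u^{(\aleph)\infty}(k)$ and the $\sigma$-algebra
\[
\G_k=\F_k\vee\sigma\big(u^{(j)\infty}(l):\ 0\le l<k,\ 1\le j\le\aleph\big)
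\]
are mutually independent.

\subsection{The printed statement}
The prefix ``d-'' refers to convergence in distribution. Consider the conditions
\begin{itemize}
\item $a_1$) $m^{(j)}$, $D$ and $\underline c^{(j)}_i$ map bounded sets to bounded sets
\item $a_2$) $V\big(\sum_{1\le k\le\bar T+T}D(k,\eta)\big)\le c^2V(U(\infty))$ for all $\eta$, where $0\le c<1$
\item $a_3$) $m^{(j)}$ and $D$ are d-continuous, while $F_\alpha$ and, for almost every $\omega$, the values at $\omega$ of $\underline c^{(j)}_i$ and $-\overline c^{(j)}_i$ are lower semi d-continuous.
\end{itemize}
Theorem 2.5 of \cite{T1} asserts that, under ($h_1$)--($h_4$) and ($a_1$)--($a_3$), $J$ attains its supremum on $\mathcal C_{c'}$ if this set is non-empty.

\begin{theorem}\label{ThNo}
This assertion is false. It has counterexamples of each of the following kinds, all with $D=0$.
\begin{itemize}
\item[i)] $m=0$, insolvency never occurs, the market bounds do not depend on $\eta$, and ($c_5$) consists of countably many d-continuous moment constraints.
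\item[ii)] $\F_M$ is finite, ($c_5$) is absent and insolvency never occurs.
\item[iii)] $\F_M$ is finite, ($c_5$) is absent, and neither the margin nor the market bounds depend on $\eta$.
\end{itemize}
If independence in ($h_1$), ($h_3$) and ($h_4$) is only pairwise, then moreover:
\begin{itemize}
\item[iv)] $J$ can be unbounded on $\mathcal C_{c'}$, with $m=0$, $D=0$, $\underline c=0$, $\overline c=\infty$ and no constraint ($c_5$).
\end{itemize}
\end{theorem}

The causes are different. In (i), a limit in law is not realized by any admissible strategy. In (ii), the law of the margin does not determine its covariance with the equity. In (iii), constraint ($c_8$) is not closed.

\subsection{The existence theorem}
We replace ($c_8$) by the following closed constraint:
\begin{itemize}
\item $c_8^*$) for $1\le t\le M$: $W^{(j)}(t-1)\ge0$ if $\lambda^{(j)}(t)=0$, and $W^{(j)}(t-1)\le0$ if $t$ is the first time $\ge1$ with $\lambda^{(j)}(t)=1$.
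\end{itemize}
Constraint ($c_8$) implies ($c_8^*$), and the two agree on every path, except those on which a subsidiary stops at a surplus of exactly zero. The choice to stop at zero surplus is the one described in Remark 2.1 of \cite{T1}. Let $\mathcal C_*$ be defined like $\mathcal C_{c'}$, with ($c_8^*$) in place of ($c_8$).

To allow supplementary moment constraints, fix any finite list $\phi=(\phi_1,\dots,\phi_p)$, possibly empty, of $\F_M$-measurable quantities of the form $\phi_i(x)(\omega)=\varphi_i(\omega,x(\omega))$. We require that $\varphi_i(\omega,\cdot)$ is continuous and that $\phi$ maps bounded sets to bounded sets.

A \emph{random subsequence} is a sequence $\nu_1<\nu_2<\cdots$ of positive integer valued random variables. For random variables $G_n$ we put $G_{\nu_k}(\omega)=G_{\nu_k(\omega)}(\omega)$. A bounded sequence of strategies $x_n$ \emph{converges to a strategy $x$ along $\nu$} if
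\begin{itemize}
\item $r_1$) $x_{\nu_k}\to x$ a.s.
\item $r_2$) $x_n(t)\to x(t)$ on every atom of $\F_t$, for each $t$
\item $r_3$) $E\phi_i(x_n)\to E\phi_i(x)$ and $V(\phi_i(x))\le\liminf_nV(\phi_i(x_n))$, for each $i$.
\end{itemize}
A map $G$ from strategies to random variables, or to numbers, is \emph{lower semi r-continuous} if in every such situation
\[
G(x)\le\liminf_kG_{\nu_k}\quad\text{a.s.},\qquad\text{where }G_n=G(x_n).
\]
It is \emph{r-continuous} if this holds for both $G$ and $-G$.

\begin{theorem}\label{ThMain}
Assume ($h_1$)--($h_4$), ($a_1$) and ($a_2$). For each $t$, let $m^{(j)}$ and $D$ be r-continuous, and let $F_\alpha$, $\underline c^{(j)}_i$ and $-\overline c^{(j)}_i$ be lower semi r-continuous. If $\mathcal C_*$ is non-empty, then $J$ attains its supremum on $\mathcal C_*$.
\end{theorem}

\begin{remark}\label{RmLocal}\rm
For any filtration, ($r_1$)--($r_3$) show that the following maps are lower semi r-continuous:
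\[
x\mapsto g(\omega,x(\omega),E\phi(x)),\qquad x\mapsto h\big(x(0),E\phi(x),(V(\phi_i(x)))_i\big).
\]
Here $g(\omega,\cdot,\cdot)$ and $h$ are lower semicontinuous, and $h$ is non-decreasing in the variances. The first map is r-continuous if $g(\omega,\cdot,\cdot)$ is continuous. This covers the practical rules named in \cite{T1}: dividends proportional to the excess of the last result over a threshold, market bounds proportional to $y(t-1)$, and constraints such as $D^{(l)}=0$, written as $E\sum_t|D^{(l)}(t)|\le0$. The first two rules are in general excluded by ($a_3$). Theorem \ref{ThNo}(i) shows that the list $\phi$ cannot be allowed to be countably infinite.
\end{remark}

\begin{remark}\label{RmAtomic}\rm
If $\F_M$ is purely atomic, then ($r_2$) gives $x_n\to x$ a.s., hence in distribution. So \emph{all} the $F_\alpha$, $\underline c$ and $\overline c$ allowed by ($a_3$) are allowed in Theorem \ref{ThMain}, and $m^{(j)}$ and $D$ need only be continuous for a.s.\ convergence of bounded sequences.

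Suppose that the convergence claim used in \cite{T1} is true on $(\Omega,\F_M,P)$. Then no two disjoint events have the same positive probability, so $\F_M$ is purely atomic. By ($a_1$) and the claim, the d-continuous maps $m^{(j)}$ and $D$ converge in $L^1$ along the sequences above, hence on every atom. Thus ($a_3$) implies our continuity hypothesis wherever that claim is valid. For general filtrations neither hypothesis implies the other.
\end{remark}

\section{Proofs}\label{SecProofs}
We use Lyapunov's theorem \cite{L} in the following form: if an integrable random vector $h\in\R^d$ vanishes on all atoms of the probability space, then the set of the vectors $E(h1_A)$, where $A$ runs over all events, is convex.

We also use an elementary selection rule. If a random vector $f$ is a.s.\ a cluster point of the random vectors $f_n$, then
\begin{equation}\label{EqSel}
\mu_0=0,\qquad\mu_k=\min\{n>\mu_{k-1}:\ |f_n-f|\le1/k\}
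\end{equation}
is a random subsequence, measurable for any $\sigma$-algebra for which $f$ and the $f_n$ are. In particular, a real random sequence with finite lower limit converges to it along a random subsequence. Repeating this for each coordinate, every a.s.\ bounded sequence of random vectors converges along a random subsequence.

Squares, minima and inequalities of vectors are taken coordinatewise. We write $\|\cdot\|$ for the $L^2$ norm and ${\rm sd}=V^{1/2}$.

\begin{lemma}\label{LemBound}
Under ($h_1$)--($h_4$), ($a_1$) and ($a_2$), the set $\mathcal C_*$ is bounded, and $U(t)$, $K(t)$ and $W^{(j)}(t)$ are bounded on it.
\end{lemma}
Proof: Conditioning on $\F_k$ and using ($h_1$) gives
\begin{equation}\label{EqUp}
\|y^{(j)}(k)\cdot u^{(j)}(k,t)\|\le{\rm const}\,\|y^{(j)}(k)\|.
\end{equation}
Let $y(k)=(y^{(j)}(k))_j$, $v_k=(u^{(j)\infty}(k))_j$ and $Z_k=\sum_{0\le l<k}y(l)\cdot v_l$. By (\ref{EqK}), ($c_2$) and ($a_2$),
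\[
(1-c)\,{\rm sd}(U(\infty))\le{\rm sd}(K(\bar T+T)).
\]
The right side is bounded by ($c_4'$). Since $U(\infty)-Z_{\bar T+1}$ is the fixed result of the run-off, ${\rm sd}(Z_{\bar T+1})$ is bounded.

For $k\le\bar T$, both $Z_k$ and $y(k)$ are $\G_k$-measurable. The vector $v_k$ is independent of $\G_k$, and its covariance matrix is block diagonal and at least $\kappa^2I$ for some $\kappa>0$. Hence
\[
\kappa^2\|y(k)\|^2\le E\,V(Z_{k+1}|\G_k)\le V(Z_{k+1}),\qquad
{\rm sd}(Z_k)\le{\rm sd}(Z_{k+1})+{\rm const}\,\|y(k)\|.
\]
Descending induction on $k$ bounds every $\|y(k)\|$. By (\ref{EqUp}) and ($a_1$), the variables $U^{(j)}(t)$, $m^{(j)}(t,\eta)$ and $D(t,\eta)$ are then bounded, and so is $K(t)$.

By ($c_7'$), the $W^{(j)}(t)$ have bounded variances and non-negative means. The sum of these means, $EK(t)-\sum_jEm^{(j)}(t,\eta)$, is bounded. So each $W^{(j)}(t)$ is bounded. Then (\ref{EqW}) bounds $K^{(j)}(t)$, and (\ref{EqK}) bounds $D^{(j)}(t)$. \hfill$\Box$

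\begin{lemma}[Fatou's lemma in several dimensions]\label{LemFatou}
On any probability space, let $z_n$ and $w_n\ge0$ be integrable random vectors. Suppose that $(z_n)$ is uniformly integrable, $Ez_n\to a$ and $\limsup Ew_n\le b<\infty$. Then some integrable $(z,w)$ is a.s.\ a cluster point of $(z_n,w_n)$ and satisfies $Ez=a$ and $Ew\le b$.
\end{lemma}
Proof: We may pass to subsequences freely. Arrange that $E(w_n\wedge R)\to e(R)$ for each integer $R$, so that $e(R)$ increases to some $e\le b$. Arrange further that $|E(w_n\wedge n)-e(n)|\le1/n$. Then $E(w_n\wedge n-R)^+\to e-e(R)$, so $f_n=(z_n,w_n\wedge n)$ is uniformly integrable. It has the same finite cluster points as $(z_n,w_n)$, and $Ef_n\to\beta=(a,e)$. Call \emph{selection} an integrable random vector which is a.s.\ a cluster point of $(f_n)$. We need a selection of mean $\beta$.

By a diagonal argument, assume that $f_n$ converges on every atom. Let $Q$ be the linear space of those $q$ for which $q\cdot f_n$ converges a.s., and pass to a subsequence for which $\dim Q$ is maximal. Let $\Gamma$ be the set of means of selections. It has three properties.
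\begin{itemize}
\item It is non-empty. Indeed $\liminf|f_n|$ is integrable, and (\ref{EqSel}) gives a selection $f^0$ with $|f^0|=\liminf|f_n|$.
\item It is convex. Two selections $f,f'$ agree on atoms and $f1_A+f'1_{A^c}$ is a selection, so Lyapunov's theorem applies with $h=f-f'$.
\item It lies in $\beta+Q^\perp$, by uniform integrability.
\end{itemize}
Suppose that $\beta\notin\Gamma$. Separation in $\beta+Q^\perp$ gives a unit vector $q\in Q^\perp$ with $q\cdot\beta\le q\cdot Ef$ for every selection $f$.

Given $\varepsilon>0$, let $g_n=f_n$ where $|f_n|\le R$ and $g_n=f^0$ elsewhere, with $R$ so large that $E|g_n-f_n|\le\varepsilon$ for all $n$. The $g_n$ are dominated by $R+|f^0|$, and their cluster points are cluster points of $(f_n)$. So by (\ref{EqSel}), $\ell=\liminf q\cdot g_n$ equals $q\cdot f$ for some selection $f$, whence $E\ell\ge q\cdot\beta$. Dominated convergence gives $E(q\cdot g_n-\ell)^-\to0$. Therefore
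\[
\limsup E|q\cdot f_n-\ell|\le\varepsilon+\limsup E(q\cdot g_n-\ell)\le2\varepsilon+q\cdot\beta-E\ell\le2\varepsilon.
\]
As $\varepsilon$ is arbitrary, $q\cdot f_n$ is Cauchy in $L^1$, and a subsequence converges a.s. Since $q\notin Q$, this contradicts the maximality of $\dim Q$. \hfill$\Box$

\begin{lemma}\label{LemAdapt}
Let $Y_n$ be $\F_M$-measurable square integrable random vectors with $EY_n\to a$ and $EY_n^2\to b<\infty$. There are a random subsequence $\nu$ and a random vector $Y$ such that
\[
Y_{\nu_k}\to Y\ \text{a.s.},\qquad EY=a,\qquad EY^2\le b.
\]
Moreover, a coordinate which is $\F_t$-measurable for every $n$ has an $\F_t$-measurable limit.
\end{lemma}
Proof: We refine the sequence once for each $t=0,\dots,M$. At the start of step $t$ we have a sequence $Y_n'$, obtained from $Y_n$ along an $\F_t$-measurable random subsequence, with $EY_n'\to a$ and $\limsup EY_n'^2\le b$. Initially $Y_n'=Y_n$.

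Apply Lemma \ref{LemFatou} on $(\Omega,\F_t,P)$ to
\[
z_n=E(Y_n'|\F_t),\qquad w_n=E(Y_n'^2|\F_t).
\]
The $z_n$ are bounded in $L^2$, hence uniformly integrable. Let $\mu$ be the $\F_t$-measurable subsequence (\ref{EqSel}) for the resulting cluster point $(z,w)$. Since $\{\mu_k=n\}\in\F_t$,
\[
EY_{\mu_k}'^2=Ew_{\mu_k}\le b+1/k,\qquad EY_{\mu_k}'=Ez_{\mu_k}\to a.
\]
So $(Y_{\mu_k}')_k$ can serve as the input of step $t+1$.

If a coordinate of $Y_n$ is $\F_t$-measurable for all $n$, then so is that coordinate of $Y_n'$, and it equals the same coordinate of $z_n$. It therefore converges along $\mu$ to an $\F_t$-measurable limit, which later refinements do not change. At step $M$ we have $z_n=Y_n'$ and $w_n=z_n^2$. We take $Y=z$, for which $Y^2=w$. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{ThMain}}
Let $(x_n)$ be a maximizing sequence in $\mathcal C_*$. For a strategy $x$, let $Y(x)$ be the random vector which lists
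\[
x,\qquad\phi(x),\qquad U(t),\ K(t),\ W^{(j)}(t)\quad(0\le t\le M,\ 1\le j\le\aleph).
\]
By Lemma \ref{LemBound}, $Y_n=Y(x_n)$ is bounded. After passing to a subsequence, $EY_n$ and $EY_n^2$ converge, and $x_n(t)$ converges on every atom of $\F_t$. Take $\nu$ and $Y$ from Lemma \ref{LemAdapt}. For every coordinate $i$,
\begin{equation}\label{EqLim}
EY_i=\lim_nEY_{n,i},\qquad V(Y_i)\le\lim_nV(Y_{n,i}).
\end{equation}

Let $\widehat x=\lim_kx_{\nu_k}$. It is adapted and square integrable, and it satisfies the closed pathwise condition ($v$). So it is a strategy. For fixed $\omega$, the quantities $\phi$, $U(t)$ and $K(t)$ are continuous functions of $x(\omega)$, so their limits along $\nu$ are their values at $\widehat x$. In particular ($r_1$)--($r_3$) hold. By hypothesis, $m^{(j)}$ and $D$ then also converge along $\nu$ to their values at $\widehat x$. Hence $Y=Y(\widehat x)$.

By (\ref{EqLim}), $\widehat x$ satisfies ($c_3$), ($c_4'$) and ($c_7'$), and $J(\widehat x)=\sup_{\mathcal C_*}J$. Lower semi r-continuity gives ($c_5$).

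The remaining constraints ($c_1$), ($c_2$), ($c_6$) and ($c_8^*$) are pathwise, and outside one null set they hold for all $x_n$. Along $\nu_k(\omega)$ the indicators $\lambda^{(j)}(t)$ are eventually constant. Once they are constant, these constraints are equalities and weak inequalities between convergent quantities or, in ($c_6$), against bounds which are semicontinuous in the required direction. They pass to the limit, so $\widehat x\in\mathcal C_*$. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{ThNo}}
In all four examples $T=1$, there is no run-off, $D=0$, $c(t)=0$ and $K(0)=2$. All the $\delta$'s equal $1/6$ and all the $\epsilon'$'s equal $27$. Thus ($c_4'$) and ($c_7'$) require means at least $1/3$ and variances at most $3$. The filtration is generated by the unit results. These are non-negative, so ($c_3$) always holds.

In (i)--(iii), $\aleph=N^{(1)}=1$ and $u(k,t)=X_k$ for $t>k$, where the $X_k$ are independent, identically distributed, bounded and non-constant. Then ($h_1$)--($h_4$) and ($a_2$) hold, and ($a_1$) will be evident. Since $W(0)>0$, the company is active at times $0$ and $1$. We write $a=y(0)$.

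\medskip
\emph{Case} (i). Let $\bar T=1$ and $m=0$, and let the $X_k$ be uniform on $[0,1]$. Put $X=X_0$, so that $\F_1=\sigma(X)$, and $Y=y(1)-1$. Take the market constraints
\[
0\le a\le1,\qquad1-X\le y(1)\le1+X.
\]
Let $\chi(s)=\max(-1,\min(s,1))$ and $\gamma_k=\frac12\int_{-1}^1s^k\,ds$. For ($c_5$) take
\[
F_k(x)=a+2\,|E(\chi(Y)^k)-\gamma_k|\le1,\qquad k\ge1.
\]
Each $F_k$ is d-continuous, so ($a_3$) holds. The market constraints give $\chi(Y)=Y$ and $2\le K(t)\le5$. Hence ($c_4'$) and ($c_7'$) hold, and the company never closes. The constraint with $k=1$ gives
\[
J=\tfrac12(a+1+EY)\le\tfrac14(3+a)\le1.
\]

Let $Y_n=(-1)^{\lfloor2^nX\rfloor}X$. For even $k$, $EY_n^k=\gamma_k$. For odd $k$, $\gamma_k=0$, and $EY_n^k$ is an alternating sum of increasing terms, each at most $2^{-n}$, so $|EY_n^k|\le2^{-n}$. Thus $Y=Y_n$, $a=1-2^{1-n}$ is admissible, and $\sup J=1$.

A maximizer would have $a=1$, hence $EY^k=\gamma_k$ for all $k$. From $|Y|\le X$ and $EY^2=1/3=EX^2$ we get $Y^2=X^2$. Then $E(YX^{2l})=EY^{2l+1}=0$ for all $l\ge0$. Polynomials in $X^2$ are dense in $L^2(\F_1)$, so $Y=0$. This contradicts $Y^2=X^2$.

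\medskip
\emph{Case} (ii). Let $\bar T=1$, let the $X_k$ be uniform on $\{1,3\}$, and put $\varepsilon=X_0-2$. Take the market constraints $0\le a\le1$ and $y(1)=0$. Let $m(1,\eta)=\varepsilon$ if $a<1$ and $m(1,\eta)=-\varepsilon$ otherwise, and let $m=0$ at all other times. The law of $m$ does not depend on $\eta$, so ($a_3$) holds. The surplus is always at least $1$, and $V(K(t))\le1$. Finally $V(W(1))=(1-a)^2$ for $a<1$, whereas $V(W(1))=4$ for $a=1$. So the admissible values are $0\le a<1$, and $J=2a$ has no maximum.

\medskip
\emph{Case} (iii). Let $\bar T=3$, let the $X_k$ be as in (ii), and put $B=\{X_0=1\}$. Let $m(1)=3$, and $m=0$ at all other times. For an active company, take the market constraints
\[
2/3\le a\le1,\qquad y(1)=y(2)=0,\qquad y(3)=3\cdot1_B.
\]
Then $W(1)=aX_0-1$, with mean $2a-1\ge1/3$, and $W(t)\ge2$ for $t\ne1$.

If $a<1$, the company closes at time $2$ on $B$ and stays active elsewhere. Then $U(\infty)=aX_0$, all constraints hold, and $J=2a$. If $a=1$, the surplus is never negative and $W(2)>0$. So ($c_8$) forces $\lambda(3)=0$, and
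\[
V(K(4))\ge E\,V(K(4)|\F_3)=9/2>3.
\]
The admissible values are therefore $2/3\le a<1$, and again there is no maximum.

\medskip
\emph{Case} (iv). Let $\aleph=4$, $N^{(j)}=1$ and $\bar T=1$. Take independent symmetric signs $\zeta$ and $\varepsilon_{j,k}$, and put
\[
(s_1,s_2,s_3,s_4)=(\varepsilon_{1,0},\ \varepsilon_{2,0},\ \varepsilon_{3,0},\ -\varepsilon_{1,0}\varepsilon_{2,0}\varepsilon_{3,0}).
\]
Let $u^{(j)\infty}(1)=1+s_j\zeta$, and $u^{(j)\infty}(k)=1+\varepsilon_{j,k}$ for $k\ne1$. Each $s_j\zeta$ is independent of $\F_1$, and $Es_is_j=0$ for $i\ne j$. So ($h_1$)--($h_4$) hold in the pairwise sense.

Since $s_1s_2s_3s_4=-1$, two of the $s_j$ always have opposite signs, and they are known at time $1$. Let the first such pair of subsidiaries each write $R>0$ units at time $1$, and write nothing else. Then $U(\infty)=2R$ surely. With $K^{(j)}(0)=1/2$, $D^{(j)}(1)=0$ and $D^{(j)}(2)=U^{(j)}(2)-R/2$, all equities are deterministic and at least $1/2$. The strategy is admissible for every $R$, so $J$ is unbounded. \hfill$\Box$

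\end{document}
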